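# Stochastic Optimal Control with a Measured Baseline Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy search in a simulator often assumes that the real return $M_B$ of the baseline policy is known, and uses this number only as a threshold. It is also a measurement of the real environment. We determine the largest real return that can be guaranteed from the simulator, its error bound and this measurement, when real transitions may depend on the past. For a deterministic baseline the answer is an index policy: draw a uniformly distributed threshold, follow the baseline until the index of the current state falls to that threshold or below, and then switch permanently to the robust policy. We compute this policy exactly in polynomial time. The same indices solve the robust baseline regret problem in this model. For every stationary baseline, we decide in polynomial time whether any improvement can be guaranteed. This decision becomes coNP-hard if the environment must be Markov, and computing the optimal guarantee is #P-hard if the baseline is randomized.

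## 1 Introduction

This paper studies what the real return of a baseline policy says about policies that have never been deployed. Chow and Ghavamzadeh [3] consider a user who has a simulated Markov decision process (MDP), a bound on its transition errors, and the exact real return $M_B$ of a baseline. They certify a new policy when a pessimistic estimate of its return reaches $M_B$. That estimate protects against every environment allowed by the error bound, including those in which the baseline would not have earned $M_B$. An advertiser who knows the revenue of the current strategy has already ruled those environments out. We ask for the best guarantee over the remaining ones, and for a policy that attains it.

We keep the $L_1$ error bound of [3] and the assumption that $M_B$ is known. We drop the assumption that the real environment is Markov in the state of the simulator, which fails when a customer or patient has features that the simulator omits. Our guarantees therefore also hold in the setting of [3]. Their optimality refers to the larger class of environments, and the Markov version of the question turns out to be coNP-hard. The index theorem requires a deterministic baseline. The duality theorem and the test for improvement hold for all stationary baselines.

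The closest earlier methods use either the baseline's return or the baseline policy. The reward adjustment of [3] and the robust methods of [4] compare a lower bound with $M_B$. Robust baseline regret [4, 12] compares the new policy with the baseline in each environment and ignores $M_B$. It is NP-hard for Markov environments, and the tractable approximation in [12] treats the baseline's transitions as exact. Baseline bootstrapping [9] copies the baseline where data are scarce and is approximately safe. Conditioning on $M_B$, which to our knowledge has not been studied, couples all the transitions. Rectangular robust dynamic programming [7, 11] then no longer applies, and general coupled problems are intractable or undecidable [16, 14].

Several of our tools have precedents. Promised values and recursive multipliers come from repeated games and contract theory [1, 10]. Controls given by the running extremum of an index appear in [6, 2], and [15] computes Gittins indices one state at a time. The nearest algorithm we know is that of Zhang, Cheng and Conitzer [17] for planning with participation constraints. It is exact for finite horizons and approximate for discounted problems.

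Sections 2 and 3 give the notation and the problem. Section 4 derives a Bellman equation on an augmented state space, and Section 5 proves strong duality. Section 6 gives the test for improvement. Index policies are introduced in Section 7 and computed in Section 8. Section 9 compares their performance with earlier methods, Section 10 proves the hardness results, and Section 11 concludes.

## 2 Preliminaries

The simulated MDP has a set $\mathcal X$ of $n$ states, finite action sets that may depend on the state, rewards $|r(x,a)|\le R_{\max}$, a discount factor $\gamma\in(0,1)$, an initial state $x^0$ and a kernel $\widehat P$. Put $V_{\max}=R_{\max}/(1-\gamma)$. The error bound $e$ defines the sets of distributions
$$\mathcal P(x,a)=\{p:\ \|p-\widehat P(\cdot|x,a)\|_1\le e(x,a)\}.$$
Thus $e=0$ means that a transition is exact, and $e=2$ means that it is unknown.

A history of length $|h|=k$ is a sequence $h=(x_0,a_0,\dots,x_k)$. A *policy* $\mu$ assigns a distribution over actions to each history. An *environment* $\nu$ assigns a distribution $\nu(\cdot|h,a)\in\mathcal P(x_k,a)$ to each history and action. It is *Markov* if this distribution depends only on $(x_k,a)$. Let $\mu[h]$ and $\nu[h]$ be the products of the action probabilities and of the transition probabilities along $h$. The return from $x$ is
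$$J_x(\mu,\nu)=\sum_{h:\,x_0=x}\gamma^{|h|}\,\mu[h]\,\nu[h]\sum_a\mu(a|h)\,r(x_{|h|},a).\tag{1}$$
The baseline $\mu_B$ is a given stationary policy. We write
$$B_x(\nu)=J_x(\mu_B,\nu),\qquad J^*_x(\nu)=\sup_\mu J_x(\mu,\nu),$$
and omit the subscript when $x=x^0$. The environments form a compact set in the product topology. These returns are continuous in $\nu$, being uniform limits of their finite-horizon versions.

The robust value function is the unique solution of
$$V_R(x)=\max_a Q_R(x,a),\qquad Q_R(x,a)=r(x,a)+\gamma\min_{p\in\mathcal P(x,a)}p\cdot V_R.$$
Let the policy $\mu_R$ and the Markov environment $P_R$ attain these maxima and minima. By robust dynamic programming [7, 11],
$$J_x(\mu_R,\nu)\ \ge\ V_R(x)=J^*_x(P_R)\qquad\text{for all }x,\nu.\tag{2}$$

We use two further known results. The first is the minimax theorem [13]: if $C$ is compact and convex, $C'$ is convex, both are finite-dimensional, and $\psi$ is affine in each argument, then $\min_C\sup_{C'}\psi=\sup_{C'}\min_C\psi$.

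The second concerns running time, for which all data, including $\gamma$, are rationals written in binary. A state-action rectangular robust MDP whose uncertainty sets are given by linear inequalities can be solved exactly in polynomial time [14, Theorem 16]. Our sets take this form after each state is duplicated. Indeed, $p\in\mathcal P(x,a)$ exactly when $p=p'+p''$ is a distribution with $0\le p'\le\widehat P(\cdot|x,a)$, $p''\ge0$ and $\sum_yp''(y)\le e(x,a)/2$.

## 3 Problem Formulation

Let $\mathcal N(M)=\{\nu:B(\nu)=M\}$. We assume that $\mathcal N(M_B)$ is nonempty, since it contains the real environment. The best guarantee supported by the user's information is
$$W(M_B)=\sup_\mu\ \min_{\nu\in\mathcal N(M_B)}J(\mu,\nu).\tag{3}$$
The baseline itself shows that $W(M_B)\ge M_B$. Hence a solution of (3) always satisfies the safety constraint of [3].

Relaxing the measurement with a multiplier $\lambda\in\mathbb R$ gives the Lagrangian
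$$L(\mu,\lambda)=\min_\nu\{J(\mu,\nu)-\lambda B(\nu)\}+\lambda M_B.$$
This is a lower bound on $J(\mu,\nu)$ throughout $\mathcal N(M_B)$. The choice $\lambda=0$ gives the robust criterion, and $\lambda=1$ gives robust baseline regret.

## 4 The Augmented MDP

We augment the state with two weights, one for the new policy and one for the baseline. For $s\ge0$ and $\lambda\in\mathbb R$, define
$$\Phi(x,s,\lambda)=\min_\nu\{sJ^*_x(\nu)-\lambda B_x(\nu)\},$$
$$K(x)=\{(B_x(\nu),w):\ \nu\text{ an environment},\ J^*_x(\nu)\le w\le V_{\max}\}.$$
Define $\Psi(x,a,s,\lambda)$ and $K(x,a)$ in the same way, with the first action forced to be $a$ in both returns. Then $\Phi$ and $\Psi$ are the minima of $sw-\lambda m$ over $(m,w)$ in $K(x)$ and $K(x,a)$, respectively. They are concave, continuous and positively homogeneous in $(s,\lambda)$. By (2),
$$\Phi(x,s,0)=sV_R(x),\qquad \Psi(x,a,s,0)=sQ_R(x,a).$$

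**Lemma 1.** *The sets $K(x)$ and $K(x,a)$ are compact and convex.*

*Proof.* Compactness follows from the continuity noted in Section 2. For convexity we use the argument of Kuhn's theorem on behavioral strategies. Given $\nu_1,\nu_2$ and $\alpha\in[0,1]$, let $\nu(\cdot|h,a)$ be the average of $\nu_1(\cdot|h,a)$ and $\nu_2(\cdot|h,a)$ with weights proportional to $\alpha\nu_1[h]$ and $(1-\alpha)\nu_2[h]$. If both weights vanish, use either distribution.

This is an environment, and induction on $|h|$ gives $\nu[h]=\alpha\nu_1[h]+(1-\alpha)\nu_2[h]$. By (1), the return of every policy is the corresponding average. In particular, the baseline return is the average, and the optimal return is at most the average. ∎

The same computation, applied to policies, shows that an initial random choice among finitely many policies is again a policy.

**Proposition 2 (Bellman Equation).** *For all $s\ge0$ and $\lambda\in\mathbb R$,*
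$$\Psi(x,a,s,\lambda)=(s-\lambda)r(x,a)+\gamma\min_{p\in\mathcal P(x,a)}\sum_yp(y)\,\Phi(y,s,\lambda),\tag{4}$$
$$\Phi(x,s,\lambda)=\max_{u\ge0,\ \sum_au_a=s}\ \sum_a\Psi\big(x,a,u_a,\lambda\mu_B(a|x)\big).\tag{5}$$

*Proof.* An environment started at $x$ consists of a first transition $p_a$ for each action $a$ and a continuation environment for each pair $(a,y)$. All these parts can be chosen independently. When the first action is $a$, each of the two returns equals $r(x,a)$ plus $\gamma$ times the $p_a$-average of the corresponding continuation returns. This gives (4).

The optimal return at $x$ is the maximum over first actions, and the baseline return is the $\mu_B$-average. Hence
$$\Phi(x,s,\lambda)=\min_{(m_a,w_a)\in K(x,a)\ \forall a}\ \ \max_{u\ge0,\ \sum_au_a=s}\ \sum_a\big(u_aw_a-\lambda\mu_B(a|x)m_a\big).$$
By Lemma 1 and the minimax theorem we may exchange the minimum and the maximum, which gives (5). ∎

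## 5 Strong Duality

We now show that the best guarantee equals the smallest optimal return among the environments that agree with the measurement.

**Theorem 3.** *For every $\lambda$, $\max_\mu L(\mu,\lambda)=\Phi(x^0,1,\lambda)+\lambda M_B$. Moreover,*
$$W(M_B)=\min_{\nu\in\mathcal N(M_B)}J^*(\nu)=\sup_{\lambda\in\mathbb R}\{\Phi(x^0,1,\lambda)+\lambda M_B\}.\tag{6}$$

*Proof.* Fix $\lambda$. Attach weights $(s_h,\lambda_h)$ to histories, starting with $(1,\lambda)$ at $x^0$. At a history $h$ ending in $x$, take a maximizer $u$ in (5) for these weights. Put $\mu(a|h)=u_a/s_h$, with an arbitrary choice if $s_h=0$. Give each extension $(h,a,y)$ the weights $(u_a,\lambda_h\mu_B(a|x))$. Then $s_h=\mu[h]$ and $\lambda_h=\lambda\mu_B[h]$.

For any environment $\nu$, equations (4) and (5) give
$$\Phi(x,s_h,\lambda_h)\le\sum_a\Big[\big(u_a-\lambda_h\mu_B(a|x)\big)r(x,a)+\gamma\sum_y\nu(y|h,a)\,\Phi(y,s_{hay},\lambda_{hay})\Big].$$
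Multiply by $\gamma^{|h|}\nu[h]$ and sum over $|h|<T$. The terms in $\Phi$ telescope, leaving a remainder of absolute value at most $\gamma^T(1+|\lambda|)V_{\max}$. Letting $T\to\infty$ yields
$$\Phi(x^0,1,\lambda)\le J(\mu,\nu)-\lambda B(\nu).$$
No policy can guarantee more, because $J\le J^*$. This proves the first assertion.

Consequently the last expression in (6) is at most $W(M_B)$, which is at most the middle expression. The middle expression equals
$$\min_{(m,w)\in K(x^0)}\ \sup_{\lambda}\ \{w-\lambda(m-M_B)\}.$$
By Lemma 1 and the minimax theorem, this equals the last expression. ∎

Suppose the baseline return is only known to lie in $[M_1,M_2]$. The same proof, with $K(x^0)\times[M_1,M_2]$ as the compact set, gives (6) with $\min(\lambda M_1,\lambda M_2)$ in place of $\lambda M_B$.

## 6 A Condition for Guaranteeing Improvement

Let $I(x)=\{B_x(\nu):B_x(\nu)=J^*_x(\nu)\}$ be the set of returns at which the baseline could be optimal. By Theorem 3, a strict improvement can be guaranteed exactly when $M_B\notin I(x^0)$.

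We compute these sets by elimination. Let $\mathcal A_B(x)$ be the support of $\mu_B(\cdot|x)$. For $Z\subseteq\mathcal X$, let $\mathcal P_Z(x,a)$ consist of the members of $\mathcal P(x,a)$ supported on $Z$. Start with $Z=\mathcal X$ and repeat the following until no state is deleted.

1. If $\mathcal P_Z(x,a)$ is empty for some $x\in Z$ and $a\in\mathcal A_B(x)$, delete $x$.
2. Otherwise solve the two contraction equations below on $Z$, and delete any state with $\underline m(x)>\overline m(x)$:
$$\underline m(x)=\max\Big\{V_R(x),\ \max_{a\in\mathcal A_B(x)}\Big[r(x,a)+\gamma\min_{p\in\mathcal P_Z(x,a)}p\cdot\underline m\Big]\Big\},$$
$$\overline m(x)=\min_{a\in\mathcal A_B(x)}\Big[r(x,a)+\gamma\max_{p\in\mathcal P_Z(x,a)}p\cdot\overline m\Big].$$

**Theorem 4.** *At termination, $I(x)=[\underline m(x),\overline m(x)]$ for $x\in Z$, and $I(x)$ is empty otherwise. Hence, for every stationary baseline, one can decide in polynomial time whether $W(M_B)>M_B$.*

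*Proof.* Suppose that $I$ is empty outside the current $Z$, as it is initially. Let $m\in I(x)$ be witnessed by $\nu$. Then $m\ge V_R(x)$ by (2). Every action in $\mathcal A_B(x)$ is optimal, and the baseline remains optimal after each transition of positive probability. So for each $a\in\mathcal A_B(x)$,
$$m=r(x,a)+\gamma\sum_yp_a(y)\,m_{a,y},\tag{7}$$
where $m_{a,y}\in I(y)$ whenever $p_a(y)>0$. In particular $p_a\in\mathcal P_Z(x,a)$, which justifies the deletions in step 1.

In step 2, let $d\ge0$ be the least number such that $\underline m(x)-d\le m\le\overline m(x)+d$ whenever $m\in I(x)$. Equation (7) and the bound $m\ge V_R(x)$ give the same inequalities with $\gamma d$. Thus $d=0$. This justifies step 2 and proves one inclusion.

For the converse, consider the final $Z$ and let $m\in[\underline m(x),\overline m(x)]$. Fix $a\in\mathcal A_B(x)$. As $p_a$ ranges over $\mathcal P_Z(x,a)$ and each $m_{a,y}$ over $[\underline m(y),\overline m(y)]$, the right side of (7) ranges over an interval containing $[\underline m(x),\overline m(x)]$. We can therefore satisfy (7), and repeat the construction from each $(y,m_{a,y})$.

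On all other branches, including the transition that follows an action outside $\mathcal A_B$, use $P_R$. Such an action is worth at most $Q_R(x,a)\le V_R(x)\le m$. The numbers attached to histories are then a bounded solution of both the baseline's evaluation equation and the optimality equation. Hence $B_x=J_x^*=m$ in this environment.

Finally, $\underline m$ is the value of a robust MDP with an extra stopping action, and $-\overline m$ is the value of a robust MDP with rewards $-r$. At most $2n+1$ robust MDPs are solved in total. ∎

## 7 Index Policies

In Sections 7–9 the baseline is deterministic. Write $r(x)$ and $\mathcal P(x)$ for the reward and the uncertainty set of its action at $x$. Fix a sign $\sigma\in\{+1,-1\}$ and define
$$f(x,s)=\Phi(x,s,\sigma)-sV_R(x),\qquad g(x,s)=\Psi(x,\mu_B(x),s,\sigma)-sV_R(x).$$
We add a subscript $\sigma$ when the sign needs to be shown. Let
$$\delta(x,p)=r(x)+\gamma\,p\cdot V_R-V_R(x),\qquad T_s[v](x)=\min_{p\in\mathcal P(x)}\{s\,\delta(x,p)-\sigma r(x)+\gamma\,p\cdot v\}.$$
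The operator $T_s$ is monotone, and adding a constant $d$ to $v$ adds $\gamma d$ to $T_s[v]$. Equation (4) becomes $g(\cdot,s)=T_s[f(\cdot,s)]$.

The *index* $\kappa(x)$ is the least maximizer of the concave function $g(x,\cdot)$ on $[0,\infty)$, or $\infty$ if there is none. The two index functions $\kappa_+$ and $\kappa_-$ depend on neither $x^0$ nor $M_B$.

**Lemma 5.** *We have $f\ge g$ and $f(x,s)=g(x,\min\{s,\kappa(x)\})$. In particular, $f(x,\cdot)$ is strictly increasing up to $\kappa(x)$ and constant afterwards.*

*Proof.* In (5), an action $a\ne\mu_B(x)$ contributes $u_aQ_R(x,a)\le u_aV_R(x)$. Hence $f(x,s)\le\max_{u\le s}g(x,u)$. Putting all the weight on $\mu_B(x)$ gives $f\ge g$. Also
$$f(x,s)=\min_\nu\{s(J_x^*(\nu)-V_R(x))-\sigma B_x(\nu)\}$$
is nondecreasing in $s$ by (2). Therefore $f(x,s)=\max_{u\le s}g(x,u)$, and the concavity of $g$ finishes the proof. ∎

For $s>0$, the *index policy* $\mu^{\sigma,s}$ draws $\xi$ uniformly from $(0,s)$ at the start. It follows $\mu_B$ until the first time $\tau$ with $\kappa_\sigma(x_\tau)\le\xi$, and follows $\mu_R$ from time $\tau$ onward. It is a mixture of at most $n+1$ deterministic policies with nested switching sets.

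**Theorem 6 (Dominating Policies).** *For every environment $\nu$,*
$$J(\mu^{\sigma,s},\nu)\ \ge\ V_R(x^0)+\frac{f_\sigma(x^0,s)+\sigma B(\nu)}{s}.\tag{8}$$
*Moreover,*
$$W(M_B)=V_R(x^0)+\max\Big\{0,\ \sup_{\sigma=\pm1,\ s>0}\frac{f_\sigma(x^0,s)+\sigma M_B}{s}\Big\}.\tag{9}$$
*Thus it suffices in (3) to consider $\mu_R$ and the index policies.*

*Proof.* Run the baseline in $\nu$ and draw $\xi$ independently. Let $h_k$ be the history at time $k$, and let $p_k$ be the next transition distribution. Put $s_{-1}=s$ and $s_k=\min\{s_{k-1},\kappa(x_k)\}$. Then $\mathbb P(\tau>k\mid h_k)=s_k/s$.

The index policy agrees with this run before time $\tau$. By (2) and telescoping,
$$J(\mu^{\sigma,s},\nu)\ge\mathbb E\Big[\sum_{k<\tau}\gamma^kr(x_k)+\gamma^\tau V_R(x_\tau)\Big]=V_R(x^0)+\frac1s\,\mathbb E\sum_{k\ge0}\gamma^ks_k\,\delta(x_k,p_k),$$
where the terminal term is zero if $\tau=\infty$. On the other hand, Lemma 5 gives
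$$f(x_k,s_{k-1})=g(x_k,s_k)\le s_k\,\delta(x_k,p_k)-\sigma r(x_k)+\gamma\,\mathbb E[f(x_{k+1},s_k)\mid h_k].$$
Multiply by $\gamma^k$, take expectations and sum. Since $f$ is bounded on $\mathcal X\times[0,s]$,
$$f(x^0,s)+\sigma B(\nu)\le\mathbb E\sum_{k\ge0}\gamma^ks_k\,\delta(x_k,p_k).$$
This proves (8).

For $\lambda=\sigma/s$, homogeneity gives $\Phi(x^0,1,\lambda)=V_R(x^0)+f_\sigma(x^0,s)/s$. Substituting in (6), and including $\lambda=0$, gives (9). ∎

## 8 Algorithm

We compute the indices in increasing order. Suppose that a constant $c(y)$ has been assigned to each state of a set $D$. Let $f_D(\cdot,s)$ be the unique solution $v$ of
$$v=c\ \text{ on }D,\qquad v=T_s[v]\ \text{ off }D.\tag{10}$$
This is the Bellman equation of an ordinary cost-minimizing MDP whose actions are the vertices of the sets $\mathcal P(x)$. Thus
$$f_D(x,s)=\min_\pi\{s\,\alpha_\pi(x)+\beta_\pi(x)\},\tag{11}$$
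where $\pi$ ranges over the finitely many choices of one vertex per state. Here $\alpha_\pi$ does not depend on $c$, and $\beta_\pi$ is affine in $c$. Write $f_D'$ for the right derivative in $s$.

> **Input:** the simulated MDP, $e$, $\mu_B$ and $M_B$.
>
> **Initialization:** compute $V_R$ and $\mu_R$, and set $G=0$.
>
> **For** each $\sigma\in\{+1,-1\}$, set $D=\emptyset$ and $t=0$, and repeat until $D=\mathcal X$:
>
> 1. Let $t'$ be the least $s\ge t$ with $\min_{x\notin D}f'_D(x,s)\le0$.
> 2. If $t'>0$, maximize $(f_D(x^0,s)+\sigma M_B)/s$ over positive $s\in[t,t']$. If the maximum exceeds $G$, store it in $G$ and record $(\sigma,s)$.
> 3. Choose $z\notin D$ minimizing $f'_D(z,t')$. Output $t'$ as its index and set $c(z)=f_D(z,t')$. Add $z$ to $D$ and set $t=t'$.
>
> **Return** $\widehat\mu=\mu^{\sigma,s}$ for the last recorded pair, or $\widehat\mu=\mu_R$ if none was recorded.

**Theorem 7 (Correctness and Complexity).** *All indices are finite, and the algorithm computes them. Its output $\widehat\mu$ attains the supremum in (3), and $W(M_B)=V_R(x^0)+G$. The algorithm solves one robust MDP and $O(n^2)$ linear programs of polynomial size, so it runs in polynomial time.*

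*Proof.* Fix $\sigma$. We maintain the following invariant, which holds initially. Every $y\in D$ has received its true index, $\kappa(y)\le t$, and $c(y)=f(y,\kappa(y))$. Every $x\notin D$ has $\kappa(x)\ge t$.

*Step 1 finds the next index.* Let $t^*=\min_{x\notin D}\kappa(x)$. For finite $s\in[t,t^*]$, Lemma 5 shows that $f(\cdot,s)$ solves (10). Hence $f=f_D$ on this range.

If $t^*$ were infinite, then for $x\notin D$ the function $f(x,\cdot)$ would be strictly increasing with finitely many linear pieces on $[t,\infty)$. Its last slope would be positive. This is impossible, because
$$f(x,s)/s=\Phi(x,1,\sigma/s)-V_R(x)\longrightarrow0\qquad(s\to\infty).$$
So $t^*$ is finite. For $t\le s<t^*$, strict monotonicity gives $f'_D(x,s)>0$ for all $x\notin D$.

For every $s\ge t$ we have $f=c$ on $D$ and $f\ge T_s[f]$ off $D$. Monotonicity gives $f\ge f_D$. At a state $x\notin D$ with $\kappa(x)=t^*$, the two functions agree at $t^*$, and $f$ is constant afterwards. Thus $f'_D(x,t^*)\le0$, and $t'=t^*$.

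*Step 3 chooses a state with this index.* Several slopes can become nonpositive at $t'$, and not all of those states need have index $t'$. We show that the state with the smallest slope does.

Let $b=-f'_D(z,t')\ge0$. Choose $\eta>0$ so that every $f_D(x,\cdot)$ is affine on $[t',t'+\eta]$. On this interval define
$$\bar f(x,s)=f_D(x,s)+b(s-t').$$
Every $\bar f(x,\cdot)$ is nondecreasing, and $\bar f(z,\cdot)$ is constant.

Let $d\ge0$ be the maximum of $f-\bar f$ on $\mathcal X\times[t',t'+\eta]$. On $D$ we have $f\le\bar f$. For $x\notin D$, put $u=\min\{s,\kappa(x)\}\in[t',s]$. Then
$$f(x,s)=T_u[f(\cdot,u)](x)\le f_D(x,u)+\gamma\big(b(u-t')+d\big)\le\bar f(x,u)+\gamma d\le\bar f(x,s)+\gamma d.$$
Hence $d\le\gamma d$, so $d=0$. It follows that $f(z,\cdot)$ does not increase just beyond $t'$. By Lemma 5, $\kappa(z)=t'$, and the invariant is preserved.

*Each step is a small number of linear programs.* Let
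$$\mathcal L_D=\{(s,v):\ s\ge t,\ \ v=c\text{ on }D,\ \ v\le T_s[v]\text{ off }D\}.$$
Then $f_D(x,s)=\max\{v(x):(s,v)\in\mathcal L_D\}$. Replacing each minimum over $\mathcal P(x)$ by its dual linear program describes $\mathcal L_D$ with polynomially many variables and inequalities.

For each $x\notin D$, two linear programs find the least maximizer of $f_D(x,\cdot)$ on $[t,\infty)$, or show that there is none. The smallest of these maximizers is $t'$.

Differentiating (10) from the right shows that $f'_D(\cdot,t')$ vanishes on $D$ and solves $v(x)=\min_p\{\delta(x,p)+\gamma p\cdot v\}$ off $D$. Here $p$ ranges over the face of minimizers in $T_{t'}[f_D(\cdot,t')](x)$. This equation is solved by one more linear program of the same kind.

Step 2 is a linear program in the variables $1/s$ and $v/s$. It is feasible, and it is bounded by (9), so its maximum is attained.

*The numbers have polynomial length.* By Cramer's rule, the numbers $\alpha_\pi(x)$ in (11) and the coefficients of $\beta_\pi(x)$ as a function of $c$ have length polynomial in the original input. The new value $t'$ is either $t$ or a breakpoint
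$$\frac{\beta_\pi(x)-\beta_{\pi'}(x)}{\alpha_{\pi'}(x)-\alpha_\pi(x)}.$$
Also $c(z)=t'\alpha_{\pi''}(z)+\beta_{\pi''}(z)$ for some $\pi''$. Each new number is therefore an affine function of earlier ones, with coefficients of polynomial length. The $2n$ indices and constants solve a triangular linear system of polynomial size, so they have polynomial length.

*The output is optimal.* Step 2 maximizes the ratio in (9) over $0<s\le\bar\kappa$, where $\bar\kappa=\max_x\kappa(x)$. For $s\ge\bar\kappa$ the numerator is constant. If it is nonpositive, these values of $s$ do not affect (9). If it is positive, then $\bar\kappa>0$, because
$$f(x^0,0)+\sigma M_B=\min_\nu\sigma\big(M_B-B(\nu)\big)\le0.$$
In that case the ratio on $[\bar\kappa,\infty)$ is largest at $\bar\kappa$. Hence $W(M_B)=V_R(x^0)+G$. By (8) and (2), $\widehat\mu$ guarantees this value. ∎

For an interval $[M_1,M_2]$ of possible baseline returns, the same algorithm is optimal when step 2 uses $M_1$ for $\sigma=+1$ and $M_2$ for $\sigma=-1$.

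## 9 Performance

We next compare $\widehat\mu$ with the earlier criteria. Any lower bound that is valid for all Markov environments is valid for $P_R$, and so is at most $V_R(x^0)$. This applies to the reward-adjusted bound of [3] and the robust bound of [4].

**Theorem 8 (Performance).** *Let the baseline be deterministic.*

1. *The index policy $\mu^{+1,1}$ maximizes $\min_\nu\{J(\mu,\nu)-B(\nu)\}$. If $\Delta\ge0$ denotes this maximum, then for every $\nu\in\mathcal N(M_B)$,*
$$J(\widehat\mu,\nu)\ge W(M_B)\ge\max\{V_R(x^0),\ M_B+\Delta\}.$$
2. *The measurement adds nothing to the robust value, that is, $W(M_B)=V_R(x^0)$, exactly when $c_-(x^0)\le M_B\le-c_+(x^0)$.*
3. *Some environment in $\mathcal N(M_B)$ is a finite MDP with an unobserved state component, in which no policy earns more than $W(M_B)$.*

*Proof.* Part 1 follows from (8) and Theorem 3 with $\lambda=0$ and $\lambda=1$. Part 2 follows from (9), since $c_\sigma(x^0)=\max_sf_\sigma(x^0,s)$.

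For part 3, the proof of Theorem 7 shows that $\Phi(x,1,\cdot)$ has finitely many linear pieces. By (6), applied at $x$, each $K(x)$ is a polygon, possibly degenerate. Take a vertex $(m,w)$ and an environment witnessing it. Its first transition $p\in\mathcal P(x)$ and its continuations give points $(m_y,w_y)\in K(y)$ with
$$m=r(x)+\gamma\sum_yp(y)m_y,\qquad w\ge r(x)+\gamma\sum_yp(y)w_y,\qquad w\ge V_R(x).$$

Let the hidden component be the vertex. Under the baseline action, draw $y$ from $p$, and then draw a vertex of $K(y)$ with mean $(m_y,w_y)$. Under any other action, enter a mode in which all transitions, including the current one, follow $P_R$. The displayed relations show that the baseline value is $m$ and that the optimal value is at most $w$.

Start from a random vertex of $K(x^0)$ with mean $(M_B,W(M_B))$. Conditional on any observed history, the next transition is an average of members of $\mathcal P(x,a)$. This is therefore an environment with the required properties. ∎

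In the following examples $\gamma=1/2$, and transitions are exact unless stated otherwise.

**Example 1 (the gain can be of order $V_{\max}$).** Let $0<\varepsilon<1/2$. There are two absorbing states. The state $x^-$ pays nothing. At $x^+$ the baseline action pays $\varepsilon^2$ and a second action pays $1$. At $x^0$ the baseline action pays nothing, has $e=2$, and leads to $x^-$ in the simulator. A second action pays $\varepsilon$ and leads to $x^-$. The measurement $M_B=\varepsilon^2$ is possible only if the baseline moves to $x^+$ at once, so $\widehat\mu$ earns $1$.

The robust policy takes the second action at $x^0$ and earns $\varepsilon$. So does the exact solution of the constrained problem in [3]. For baseline regret, the second action guarantees an improvement of $\varepsilon-\varepsilon^2$. A policy that first follows the baseline with probability $\alpha$ improves by only $(1-\alpha)\varepsilon$ in the simulator. Every optimal policy for that criterion, over Markov or general environments, thus has $\alpha\le\varepsilon$ and real return at most $2\varepsilon$.

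**Example 2 (randomization is necessary).** The state $x^0$ pays nothing and leads to $x^1$ or $x^2$ with equal probabilities. At both, the baseline action pays nothing and has $e=2$. There are absorbing states $z_0,z_2,z_4$ in which the baseline earns $0$, $2$ and $4$ per step. A second action at $z_4$ pays $8$. A second action at $x^1$ pays $3$ and leads to $z_0$. Let $M_B=1$.

If the baseline were optimal in some environment, it would never reach $z_4$. It would then earn at most $2<3$ from $x^1$, a contradiction. Hence $W(1)>1$ by Theorem 3.

No deterministic policy guarantees an improvement. If it takes the second action at $x^1$ at time $1$, it earns $3/4$ when the unknown transitions are $x^1\to z_4$ and $x^2\to z_0$. Otherwise it earns $1$ when both lead to $z_2$. The baseline earns $1$ in each of these environments.

## 10 Hardness

We finally show that the efficient algorithms do not extend to the two neighboring problems, unless P = NP.

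**Theorem 9 (Markov Environments).** *If the minimum in (3) is restricted to Markov environments, it is coNP-hard to decide whether the value exceeds $M_B$. This holds for a deterministic baseline, $\gamma=1/2$, and a single state with a choice of actions.*

*Proof.* Take a graph with $N$ vertices and at least one edge, and an integer $k\le N$. Let $k^*$ be the size of a minimum vertex cover. Deciding whether $k^*>k$ is coNP-hard [8].

The states are $x^0$, the edges, the vertices, and exact absorbing states $x^+$ and $x^-$ with rewards $1$ and $0$. All other baseline rewards are zero. A vertex has $e=2$. An edge has $e=1$, and the simulator moves it to a uniformly chosen endpoint. At $x^0$ both actions are exact. The baseline moves to a uniformly chosen edge. The second action pays $3/8-k/(2N)$ and moves to a uniformly chosen vertex. Set $M_B=3/8$.

Let $V$ be the baseline's value function in a Markov environment. Then $V(x^+)=2$, and $0\le V\le1$ elsewhere. An edge keeps probability at least $1/2$ on its endpoints, so its value is at most $3/4$. Equality requires an endpoint of value $1$. Thus $V(x^0)=3/8$ forces the vertices of value $1$ to form a cover. Taking the second action and then following the baseline earns at least $3/8+(k^*-k)/(2N)$.

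Conversely, fix a minimum cover. Send its vertices to $x^+$ and the other vertices to $x^-$. Send each edge with equal probabilities to $x^+$ and to one endpoint in the cover. This environment is admissible, has baseline return $3/8$, and has optimal return $3/8+(k^*-k)^+/(2N)$. The value therefore exceeds $M_B$ exactly when $k^*>k$. ∎

**Theorem 10 (Randomized Baselines).** *For randomized baselines, computing $W(M_B)$ is #P-hard under Turing reductions. This holds for $\gamma=1/2$ and a single uncertain state-action pair.*

*Proof.* Let $d_1,\dots,d_k$ be positive integers with sum $S$. Start at state $1$. At state $i\le k$, action $a\in\{0,1\}$ pays $2^{i-1}d_ia$ and leads to state $i+1$, and the baseline tosses a fair coin. State $k+1$ pays nothing and has $e=2$. Two absorbing states pay $0$ and $2^kS$ per step. All other transitions are exact. The first $k$ actions contribute $C=\sum_id_ia_i$ to the return, and the rest of the run contributes at most $S$.

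For $b\in[0,S]$, let $M(b)=S+\mathbb E\min(C,b)$, where the actions are fair coins. We claim that $W(M(b))=S+b$.

Consider the environment that moves from state $k+1$ to the paying absorbing state with probability $1-(C-b)^+/S$, and to the other one otherwise. The return conditional on the first $k$ actions is $S+\min(C,b)$. This environment lies in $\mathcal N(M(b))$ and has optimal return $S+b$.

For the lower bound, draw the first $k$ actions uniformly conditional on $C\ge b$, and then follow the baseline. In every environment of $\mathcal N(M(b))$, the return $J$ of this policy satisfies
$$\mathbb P(C\ge b)\,J\ \ge\ M(b)-\mathbb E[(S+C)\mathbf 1\{C<b\}]=\mathbb P(C\ge b)(S+b).$$
This proves the claim.

The function $M$ is continuous and strictly increasing on $[0,S]$, and $2^kM(b)$ is an integer for integer $b$. Bisection with an oracle for $W$ therefore finds $M(b)$ in polynomially many calls. For an integer $b<S$, the number $2^k(M(b+1)-M(b))$ counts the subsets of $\{1,\dots,k\}$ whose weight exceeds $b$. This solves the #P-hard problem of counting knapsack solutions (see [5]). ∎

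## 11 Conclusions

We treated the known return of the baseline as information about the real environment and characterized the best guarantee that it supports. For a deterministic baseline, this guarantee is attained by at most one randomized switch to the robust policy, governed by indices that can be computed exactly in polynomial time. For any stationary baseline, the existence of a guaranteed improvement can be decided in polynomial time. The guarantees remain valid for Markov environments, although they need not be optimal there.

Questions left open include 1) efficient approximation for randomized baselines, 2) measurements of several baselines, 3) classes of Markov environments for which the problem is tractable, and 4) maximizing the simulated return, as in [3], among the policies that the measurement certifies.
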